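\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\G{{\mathcal G}}
\def\T{{\mathcal T}}
\def\U{{\mathcal U}}
\newcommand\br[2]{\bigl\langle\,#1\bigm|#2\,\bigr\rangle}

\begin{document}

\begin{frontmatter}
\title{Estimating the Spatial Reuse beyond Configuration Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bermolen, Jonckheere, Larroca and Moyal described the RTS/CTS sender--receiver algorithm on large configuration models by an infinite system of differential equations, under a sixth moment assumption. We prove that the same limit holds, uniformly over all times, on every sequence of graphs converging locally to a unimodular Galton--Watson tree of finite, positive mean degree. We also reduce the system to one scalar equation. For Poisson networks on a torus with independent links, we bound the bias of the resulting estimate by a triangle coefficient times a constant depending only on the mean degree. Finally, we construct trees with all degree moments bounded which converge locally although their mean spatial reuse does not converge. The Galton--Watson hypothesis therefore cannot simply be dropped.
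\end{abstract}
\end{frontmatter}

\section{Introduction}

In a wireless network using the RTS/CTS handshake, a transmission silences the neighbors of both the sender and the receiver. During a contention period the nodes wake up in random order, and each node that is still available pairs with an available neighbor if it has one. The number of pairs formed, per node, is the \emph{spatial reuse}. In graph terms, it is the density of a random greedy induced matching.

Bermolen, Jonckheere, Larroca and Moyal \cite{BJLM} studied this mechanism when the interference graph is a configuration model whose limiting degree distribution has a finite sixth moment. Their main theorem states that the empirical degree measure of the available nodes converges, on compact time intervals, to the solution of an infinite differential system. Their simulations suggest that the estimate remains useful on fixed graphs and on spatial networks with fading, and they close by asking for error bounds for spatial models.

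Three lines of earlier work bear on these questions.
\begin{itemize}
\item The first builds the graph together with the process. For the parking process (or greedy independent set), in which there is no receiver, this was done in \cite{BJM} under a sixth moment assumption. Brightwell, Janson and Luczak \cite{BJL} obtained a nearly explicit limit under a first moment condition for the multigraph, and a second moment condition for the uniform simple graph. These arguments rely on the uniform pairing of half-edges.

\item The second works on a local limit. The parking process was solved on trees in \cite{PS,DFK}, and corrections for finite girth were given in \cite{GG}. Krivelevich, M\'esz\'aros, Michaeli and Shikhelman \cite{KMMS} treat any local limit in which only finitely many nodes can be reached from the root along paths of decreasing wake-up times. Ganguly and Ramanan \cite{GR} treat general particle systems under a percolation condition, which they verify for Galton--Watson trees of finite offspring mean. In our setting that means a finite second moment of the degrees. Differential equations for a class of such systems with bounded degrees appear in \cite{CDR}.

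\item The third concerns spatial networks. Dhara, van Leeuwaarden and Mukherjee \cite{DLM} approximate parking on a random geometric graph by a solvable random graph with the same mean degree and clustering.
\end{itemize}

Our contributions are as follows. In Sec.~\ref{sec:limit} we prove the limit theorem of \cite{BJLM} for \emph{every} sequence of graphs, random or deterministic, that converges locally to a unimodular Galton--Watson tree (Theorem~\ref{thm:main}). The degree distribution needs only a finite, positive mean, the convergence is uniform on $[0,\infty)$, and the limit is given by one scalar equation. The theorem covers trees with infinite paths of decreasing wake-up times, where the method of \cite{KMMS} does not apply (Example~\ref{ex:explosive}).

In Sec.~\ref{sec:graphs} we deduce a necessary and sufficient condition for this limit on configuration models. We then prove error bounds for fixed graphs, under a third moment assumption, and for Poisson networks of bounded mean degree (Theorem~\ref{thm:spatial}). In Sec.~\ref{sec:ext} we show that local convergence to a general tree does not determine the spatial reuse, even when all degree moments are bounded (Theorem~\ref{thm:nonlocal}).

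The proof encloses the process between lower and upper estimates that hold whatever happens outside a ball. Such two-sided iterations are standard for recursive distributional equations \cite{AB}. Comparing the two limits through a cancellation in their differential equations is an idea used by W\"astlund \cite{W} for minimum matchings. What we add is a recursion that encodes the choice of a receiver, and a comparison that survives an infinite offspring mean.

\section{Context and assumptions}\label{sec:context}

The interference graph $\G$ is finite and simple. In a multigraph we first erase loops and merge parallel edges. As in the main model of \cite{BJLM}, nodes are saturated, handshakes are instantaneous, and a sender accepts any available neighbor. We write $\G[v,r]$ for the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$.

Throughout, $\nu$ is a probability distribution on $\N=\{0,1,\dots\}$ with mean $m\in(0,\infty)$, and
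\[
f(z)=\sum_i\nu(i)z^i,\qquad g(z)=f'(z)/m,\qquad 0\le z\le1.
\]
We extend $g$ continuously to $\R$ by making it constant on each side of $[0,1]$. The unimodular Galton--Watson tree $\T=\T_\nu$ has a root $o$ with offspring generating function $f$, and all its other nodes have offspring generating function $g$. Note that $g'(1)=\infty$ when $\nu$ has infinite variance.

\begin{assumption}\label{ass}
The graph $\G_N$ has $N$ nodes and may be random. For every $r$ and every finite rooted graph $\mathcal H$,
\[
\frac1N\#\{v:\G_N[v,r]\cong\mathcal H\}\longrightarrow\P(\T[o,r]\cong\mathcal H)\quad\text{in probability.}
\]
\end{assumption}

\section{Preliminaries}

\subsection{The handshake as random sequential adsorption}

Give each node $v$ an exponential clock $T_v$ of rate $1$; another rate only rescales time. Give each ordered pair $(v,u)$ of neighbors a uniform variable $W_{vu}$ on $(0,1)$. These \emph{marks} are independent, and we assume, as holds almost surely, that they are positive and distinct.

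Initially all nodes are \emph{unexplored}. If $v$ is unexplored when its clock rings, it becomes \emph{active}. If it then has unexplored neighbors, it \emph{sends to} the one, $u$, with the smallest $W_{vu}$. In that case $u$ becomes active too, we call $v$ and $u$ \emph{matched}, and their other unexplored neighbors become \emph{blocked}. The receiver is uniform among the unexplored neighbors, so this is the algorithm of \cite{BJLM}.

Let $\tau_v$ be the time at which $v$ ceases to be unexplored, and let $\U_t=\{v:\tau_v>t\}$. An active node that is not matched had no unexplored neighbor when it rang. Hence
\begin{equation}\label{eq:tau}
\tau_v=T_v\wedge(\text{first time a neighbor of $v$ becomes active}),
\end{equation}
and the same holds with ``matched'' in place of ``active''.

Let $\xi_t(v)$ be the number of neighbors of $v$ in $\U_t$ if $v\in\U_t$, and $-1$ otherwise. Let $\zeta(v)=T_v$ if $v$ sends to some node, and $\zeta(v)=\infty$ otherwise. The quantities of interest are
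\[
\mu_t(i)=\#\{v:\xi_t(v)=i\}\quad(i\in\N),\qquad c_t=\#\{v:\zeta(v)\le t\},\qquad c_\infty=\lim_{t\to\infty}c_t.
\]
The spatial reuse of a graph with $N$ nodes is $\Theta=c_\infty/N$.

\subsection{Two-sided estimates on a tree}

Consider a marked, rooted, locally finite tree and a node $v$ with parent $p$. Informally, the subtree of $v$ evolves on its own while $p$ is unexplored. We estimate three times in this evolution: $A_v$, when $v$ becomes active; $B_v$, when $v$ ceases to be unexplored; and $R_v$, when $v$ sends to $p$.

Write $\br{x}{P}$ for $x$ if the condition $P$ holds and for $\infty$ otherwise, and put $\min\emptyset=\infty$. The estimates of order $0$ are
\[
A_v^-=B_v^-=0,\qquad R_v^-=T_v,\qquad A_v^+=B_v^+=R_v^+=\infty.
\]
Those of order $k+1$ at $v$ are computed from those of order $k$ at its children $u,u'$:
\begin{align}
B_v^\pm&=T_v\wedge\min_uA_u^\pm,\label{eq:B}\\
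R_v^\pm&=\br{T_v}{T_v<\min_uA_u^\mp,\text{ and }B_u^\pm<T_v\text{ whenever }W_{vu}<W_{vp}},\label{eq:R}\\
A_v^\pm&=\br{T_v}{T_v<\min_uA_u^\mp}\wedge\min_u\br{R_u^\pm}{R_u^\pm<T_v\wedge\min_{u'\ne u}A_{u'}^\mp}.\label{eq:A}
\end{align}
Each right-hand side is nondecreasing in the variables of its own sign and nonincreasing in those of the opposite sign. Induction on the order gives three properties.
\begin{itemize}
\item[(P1)] Each lower estimate is at most the corresponding upper estimate. Lower estimates are nondecreasing in the order, and upper estimates are nonincreasing.
\item[(P2)] $B_v^\pm\le A_v^\pm\le R_v^\pm$.
\item[(P3)] Each estimate at $v$ is $0$, $\infty$, or the clock of $v$, a child or a grandchild. At positive order, a finite $A_v^\pm$ is the clock of $v$ or a child.
\end{itemize}
In particular, an estimate at $v$ never equals a clock from outside the subtree of $v$.

The next lemma is deterministic and assumes nothing about the graph outside a ball.

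\begin{lemma}\label{lem:valid}
Let $\G$ be a finite marked graph such that $\G[o,k+1]$ is a tree. Give the nodes at depth $j\in\{1,\dots,k+1\}$ their estimates of order $k+1-j$. For each such node $v$, with parent $p$, the process on $\G$ satisfies the following.
\begin{itemize}
\item[(a)] $\tau_p\le A_v^+$.
\item[(b)] If $v$ becomes active other than as the receiver of $p$, then $A_v^-\le\tau_v$.
\item[(c)] $\tau_v\le B_v^+$. If $\tau_v<\tau_p$, then $B_v^-\le\tau_v$.
\item[(d)] If $v$ sends to $p$, then $R_v^-=T_v$. If $R_v^+\le\tau_p$, then $v$ sends to $p$.
\end{itemize}
\end{lemma}

\begin{proof}
All claims are trivial at depth $k+1$. Let $v$ have smaller depth, so that its neighbors in $\G$ are $p$ and its children, and assume the claims for the children.

\emph{Claim (c).} We have $\tau_v\le T_v$, and $\tau_v\le A_u^+$ for every child $u$ by (a). This is the upper bound. The lower bound is clear if $\tau_v=T_v$. If $\tau_v<T_v\wedge\tau_p$, then by \eqref{eq:tau} a child $u$ becomes active at time $\tau_v$. It is not the receiver of $v$, so (b) gives $A_u^-\le\tau_v$.

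\emph{Claim (b).} If $\tau_v=T_v$, then $T_v<\min_uA_u^+$ by (a) and (P3), so $A_v^-\le T_v$. Otherwise some child $u$ sends to $v$, and $\tau_v=T_u=R_u^-$ by (d). This time is smaller than $T_v$, and smaller than $A_{u'}^+$ for $u'\neq u$ by (a) and (P3). Hence $A_v^-\le\tau_v$.

\emph{Claim (d).} If $v$ sends to $p$, then $\tau_v=T_v<\min_uA_u^+$. Each child with $W_{vu}<W_{vp}$ has $\tau_u<\tau_v$, and so $B_u^-<T_v$ by (c). Thus $R_v^-=T_v$.

Now suppose $R_v^+\le\tau_p$. Then $R_v^+=T_v=B_v^-$, and (c) excludes $\tau_v<T_v$. So $v$ and $p$ are unexplored just before $T_v$. Each child with $W_{vu}<W_{vp}$ has $\tau_u\le B_u^+<T_v$. Hence $v$ sends to $p$.

\emph{Claim (a).} Suppose $t:=A_v^+<\tau_p$. We first check that $B_v^-\ge t$. This is clear if $t$ comes from the first bracket in \eqref{eq:A}. Otherwise $t=R_u^+=T_u$ for a child $u$, with $t<T_v$ and $t<A_{u'}^-$ for $u'\ne u$. Since $R_u^+$ is finite, $u$ has positive order and all its children $x$ satisfy $R_x^-\ge A_x^->T_u$. Thus $A_u^-\ge t$, and again $B_v^-\ge t$.

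By (c) it follows that $\tau_v\ge t$. In the first case $v$ rings at time $t$ while unexplored. In the second, $u$ sends to $v$ at time $t$, by (d). Either way $v$ becomes active at time $t$, so $\tau_p\le t$, a contradiction.
\end{proof}

Call a time $t$ \emph{$k$-decided} if it lies in none of the intervals $[A_u^-,A_u^+)$ and $[B_u^-,B_u^+)$, where $u$ ranges over the children of the root and the estimates have order $k$. Using these estimates, put
\begin{align*}
\xi^k_t&=\begin{cases}\#\{u:B_u^->t\}&\text{if }T_o\wedge\min_uA_u^->t,\\-1&\text{otherwise,}\end{cases}\\
\zeta^k&=\br{T_o}{T_o<\min_uA_u^-,\text{ and }B_u^->T_o\text{ for some }u}.
\end{align*}
These depend only on the marked ball of radius $k+1$. By (P1), if $t$ is $k$-decided then $\xi_t^{k'}=\xi_t^k$ for all $k'\ge k$. The same holds for $\zeta^k$ if $T_o$ is $k$-decided.

\begin{lemma}\label{lem:root}
In the setting of Lemma~\ref{lem:valid}, $\xi_t(o)=\xi_t^k$ if $t$ is $k$-decided, and $\zeta(o)=\zeta^k$ if $T_o$ is $k$-decided.
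\end{lemma}

\begin{proof}
The argument for (c) gives $T_o\wedge\min_uA_u^-\le\tau_o\le T_o\wedge\min_uA_u^+$. If $t$ is decided, each of $A_u^-,B_u^-$ exceeds $t$ exactly when its upper counterpart does. So $\tau_o>t$ if and only if $T_o\wedge\min_uA_u^->t$. In that case, (c) shows that $\tau_u>t$ if and only if $B_u^->t$.

Similarly, if $T_o$ is decided, then by (P3) we have $\tau_o=T_o$ if and only if $T_o<\min_uA_u^-$. In that case, (c) shows that $u$ is unexplored just before $T_o$ if and only if $B_u^->T_o$.
\end{proof}

\section{Large graph limit}\label{sec:limit}

\subsection{The estimates on the limiting tree}

By (P1) and (P3), every estimate on $\T$ is eventually constant in its order. The final values, which we call the estimates of order $\infty$, satisfy \eqref{eq:B}--\eqref{eq:A}. For a non-root node of $\T$ and estimates of order $k\le\infty$, put
\[
s_\pm^k(t)=\P(A^\pm>t),\qquad y_\pm^k(t)=\P(B^\pm>t),\qquad \eta^k(t)=\P(A^->t,\ B^+>t).
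\]
Then $y_-^k\le\eta^k\le y_+^k\wedge s_-^k$. Let $\rho_\pm^k$ be the density of $R^\pm$ on $(0,\infty)$.

\begin{lemma}\label{lem:eq}
For $k\ge1$, the functions $s_\pm^k$ are absolutely continuous and $s_\pm^k(t)\ge e^{-t}g(e^{-t})$. In particular $s^k_\pm(0)=1$. For $0\le k\le\infty$ we have $y_\pm^{k+1}=e^{-t}g(s_\pm^k)$ and, almost everywhere,
\begin{align}
\rho_-^{k+1}&=e^{-t}\int_0^1g(s_+^k-wy_-^k)\,dw,&
\rho_+^{k+1}&=e^{-t}\int_0^1g(s_-^k-w\eta^k)\,dw,\label{eq:rho}\\
-\dot s_-^{k+1}&\le e^{-t}\bigl[g(s_+^k)+g'(s_+^k)\rho_-^k\bigr],&
-\dot s_+^{k+1}&=e^{-t}\bigl[g(s_-^k)+g'(s_-^k)\rho_+^k\bigr].\label{eq:s}
\end{align}
\end{lemma}

\begin{proof}
The first assertions follow from (P3). The subtrees of the children are independent, so \eqref{eq:B} gives the formula for $y_\pm$.

Given $T_v=t$ and $W_{vp}=w$, each child independently meets the conditions in \eqref{eq:R} with probability $s_\mp^k-w\P(A^\mp>t,B^\pm>t)$. Since $B^-\le A^+$, this gives \eqref{eq:rho}.

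The first bracket in \eqref{eq:A} has density $e^{-t}g(s_\mp^k)$. The densities of the other brackets, summed over the children and averaged over their number, give $e^{-t}g'(s_\mp^k)\rho_\pm^k$. A union bound proves the inequality in \eqref{eq:s}. For the sign $+$, at most one bracket is finite, because $R_u^+\ge A_u^-$ for every $u$. Hence equality holds for that sign.
\end{proof}

\begin{prop}\label{prop:collapse}
Almost surely, the lower and upper estimates of order $\infty$ on $\T$ coincide. The function $s=s_\pm^\infty$ is the only continuous function on $[0,\infty)$ with $s(0)=1$ that satisfies, for $t>0$,
\begin{equation}\label{eq:ode}
-\dot s=y+e^{-2t}g'(s)\int_0^1g(s-wy)\,dw,\qquad y:=e^{-t}g(s),\qquad 0<y\le s<1.
\end{equation}
\end{prop}

\begin{proof}
Drop the superscript $\infty$. If $g\equiv1$, non-root nodes have no children and the estimates coincide from order $1$. Assume then that $g$ is not constant, so that $g'>0$ on $(0,1)$, and put
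\[
D=g(s_+)-g(s_-)\ge0.
\]
By \eqref{eq:s}, $s_+(t)<1$ for $t>0$. Thus $D$ is locally absolutely continuous on $(0,\infty)$, and it is continuous at $0$ with $D(0)=0$. Using \eqref{eq:s} and then $g'(s_-)\le g'(s_+)$, we get
\begin{align}
\dot D&\le e^{-t}\bigl[g'(s_-)g(s_+)-g'(s_+)g(s_-)+g'(s_+)g'(s_-)(\rho_--\rho_+)\bigr]\nonumber\\
&\le e^{-t}g'(s_+)\bigl[D+g'(s_-)(\rho_--\rho_+)\bigr].\label{eq:D}
\end{align}
No difference of values of $g'$ remains. This is why we compare $g(s_\pm)$ rather than $s_\pm$.

Fix $t_0>0$. On $(0,t_0]$ we have $s_-\ge s_0:=e^{-t_0}g(e^{-t_0})>0$. So $g(s_-)$, $g'(s_-)$ and $y_-$ are bounded below by positive constants. So is $\rho_+$, since $\rho_+\ge e^{-t_0}\int_0^1g((1-w)s_0)\,dw$. Let $\delta=(s_+-s_-)+(y_+-y_-)$. Convexity of $g$ on $[0,1]$ gives $\delta\le D/g'(s_-)+D$. Moreover $s_--w\eta\ge s_+-wy_--\delta$, so \eqref{eq:rho} and the substitution $x=s_+-wy_-$ give
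\[
\rho_--\rho_+\le\frac1{y_-}\int_\R\bigl(g(x)-g(x-\delta)\bigr)\,dx\le\frac\delta{y_-}.
\]
There is therefore a constant $K$ such that $1\le Kg(s_-)$ and $\rho_--\rho_+\le KD\rho_+$ on $(0,t_0]$. Now \eqref{eq:D} and the equality in \eqref{eq:s} yield
\[
\dot D\le KD\,g'(s_+)\,e^{-t}\bigl[g(s_-)+g'(s_-)\rho_+\bigr]=-KD\,\frac d{dt}g(s_+).
\]
Thus $De^{Kg(s_+)}$ is nonnegative, nonincreasing on $(0,t_0]$, and tends to $0$ at $0$. Hence $D\equiv0$ and $s_-=s_+$.

Since $A^-\le A^+$ and they have the same law, they are almost surely equal at every node. By \eqref{eq:B} and \eqref{eq:R}, so are $B^\pm$ and $R^\pm$. Lemma~\ref{lem:eq} and (P2) now give \eqref{eq:ode} almost everywhere, and then for all $t>0$ because its right-hand side is continuous.

For uniqueness, denote that right-hand side by $\Phi(t,s)$, for $t\ge0$ and $0<s<1$. At fixed $s$, the integral $J=y^{-1}\int_0^yg(s-x)\,dx$ satisfies $\partial_tJ=J-g(s-y)\in[0,J]$. Hence $|\partial_t\Phi|\le2\Phi$ and $|\partial_t(1/\Phi)|\le2e^t/g(s)$. Any solution is strictly decreasing, and its inverse solves $dt/ds=-1/\Phi(t,s)$ with $t(1)=0$. By Gronwall's lemma two such inverses agree wherever both are defined, so the two solutions are equal.
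\end{proof}

Since the root has finitely many children, almost surely there is a $k$ for which all times are $k$-decided. Let $\xi_t^\infty$ and $\zeta^\infty$ be the final values of $\xi_t^k$ and $\zeta^k$, and define $\bar\mu_t(i)=\P(\xi_t^\infty=i)$ and $\bar c_t=\P(\zeta^\infty\le t)$. Each child of the root independently has $B>t$ with probability $y(t)$, and $B\le t<A$ with probability $s(t)-y(t)$. Therefore
\begin{equation}\label{eq:explicit}
\sum_i\bar\mu_t(i)z^i=e^{-t}f\bigl(s(t)-y(t)+y(t)z\bigr),\qquad
\bar c_t=\int_0^t\sum_{i\ge1}\bar\mu_{t'}(i)\,dt'.
\end{equation}

\subsection{Limit of the sender--receiver algorithm}

For a measure $\mu$ on $\N$ with $H=\sum_jj\mu(j)>0$, put
\[
q=\frac1H\sum_{j\ge1}\mu(j),\qquad\kappa=\frac1H\sum_jj(j-1)\mu(j),\qquad a=1+q\kappa,\qquad b=\kappa(1-q+q\kappa).
\]
With these quantities evaluated at $\mu_t$, the system in the main theorem of \cite{BJLM} reads
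\begin{equation}\label{eq:system}
\frac d{dt}\mu_t(i)=-\mu_t(i)-a\,i\mu_t(i)-b\bigl(i\mu_t(i)-(i+1)\mu_t(i+1)\bigr),\qquad\mu_0=\nu.
\end{equation}
Its coefficients are infinite at $t=0$ if $\nu$ has infinite variance. We call a family of nonnegative measures with $H>0$ a \emph{regular solution} if it starts at $\nu$, satisfies \eqref{eq:system} for $t>0$, and is continuous for the norm $\sum_i(1+i)|\mu(i)|$ on $[0,\infty)$ and for the norm $\sum_i(1+i^2)|\mu(i)|$ on $(0,\infty)$.

\begin{theorem}\label{thm:main}
Let $\nu$ have finite, positive mean, and let $\bar\mu,\bar c$ be given by \eqref{eq:ode} and \eqref{eq:explicit}. Under Assumption~\ref{ass}, the processes $\mu^N,c^N$ on $\G_N$ satisfy
\begin{equation}\label{eq:main}
\sup_{t\ge0}\Bigl(\sum_i\Bigl|\frac{\mu_t^N(i)}N-\bar\mu_t(i)\Bigr|+\Bigl|\frac{c_t^N}N-\bar c_t\Bigr|\Bigr)\longrightarrow0\quad\text{in probability.}
\end{equation}
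Moreover, $\bar\mu$ is the unique regular solution of \eqref{eq:system}.
\end{theorem}

\begin{proof}
\emph{Convergence.} Every subsequence has a further subsequence along which the countably many limits in Assumption~\ref{ass} hold almost surely. Conditioning on the graphs, we may thus assume that they are deterministic.

Fix $t$ and $i$. Let $Y_v$ indicate that $\xi_t(v)\ge i$. Let $Y_v^k$ indicate that $\G_N[v,k+1]$ is a tree on which $\xi_t^k\ge i$. By Lemma~\ref{lem:root} and Assumption~\ref{ass},
\[
\limsup_N\frac1N\sum_v\E|Y_v-Y_v^k|\le\P(t\text{ is not $k$-decided in }\T),\qquad
\frac1N\sum_v\E Y_v^k\to\P(\xi_t^k\ge i).
\]
The variables $Y_v^k$ and $Y_u^k$ are independent when $v$ and $u$ are at distance more than $2k+2$. The remaining pairs are a proportion $o(1)$ of all pairs, because the size of $\G_N[v,2k+2]$ is tight for uniform $v$. So the variance of $N^{-1}\sum_vY_v^k$ tends to $0$. Letting $k\to\infty$ and using Proposition~\ref{prop:collapse}, we obtain
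\[
\frac1N\sum_{j\ge i}\mu_t^N(j)\longrightarrow\sum_{j\ge i}\bar\mu_t(j)\quad\text{in probability.}
\]
The same argument with $\zeta$ gives $c_t^N/N\to\bar c_t$ for each $t$, and $c_\infty^N/N\to\P(\zeta^\infty<\infty)$.

All these functions are monotone in $t$ and their limits are continuous on $[0,\infty]$, so the convergence is uniform in $t$. Finally, the mass on $\{j\ge i\}$ is at all times at most its initial value, whose limit $\sum_{j\ge i}\nu(j)$ is small for large $i$. This proves \eqref{eq:main}.

\emph{The limit solves the system.} For $F_t(z)=\sum_i\mu_t(i)z^i$ and $0\le z<1$, the system \eqref{eq:system} is equivalent to
\begin{equation}\label{eq:pde}
\partial_tF=-F-\bigl(az+b(z-1)\bigr)\partial_zF.
\end{equation}
A function of the form $e^{-t}F_0(s-y+yz)$ satisfies \eqref{eq:pde} whenever
\begin{equation}\label{eq:char}
\dot s=-ay,\qquad\dot y=-(a+b)y.
\end{equation}
Note that $a+b=1+a\kappa$. For the measure \eqref{eq:explicit}, direct computation gives
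\begin{equation}\label{eq:coeff}
H=my^2,\qquad\kappa=e^{-t}g'(s),\qquad q=\frac{e^{-t}}y\int_0^1g(s-wy)\,dw.
\end{equation}
So \eqref{eq:ode} says that $\dot s=-ay$, and differentiating $y=e^{-t}g(s)$ gives $\dot y=-(1+a\kappa)y$. Thus $\bar\mu$ solves \eqref{eq:system}. Its coordinates, mass and first moment are continuous for $t\geq0$, and its second moment is continuous for $t>0$. By Scheff\'e's lemma it is regular.

\emph{Uniqueness.} Let $\mu$ be a regular solution and fix $\varepsilon>0$. The coefficients $a,b$ of $\mu_{\varepsilon+t}$ are continuous in $t\ge0$, with $a\ge1$ and $b\ge0$ because $q\le1$. Let $s,y$ now denote the solution of the linear equations \eqref{eq:char} started at $(1,1)$. Then $y>0$, $s$ is decreasing and $s-y$ is nondecreasing.

The characteristics of \eqref{eq:pde} are the curves on which $s-y+yz$ is constant. Since the intervals $[s-y,s)$ decrease with $t$, these curves stay in $[0,1)$ when followed backwards. Hence
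\[
F_{\varepsilon+t}(z)=e^{-t}F_\varepsilon(s-y+yz).
\]
Let $\nu_\varepsilon=\mu_\varepsilon/F_\varepsilon(1)$ and $g_\varepsilon=F_\varepsilon'/F_\varepsilon'(1)$. The last display gives $\kappa=yg_\varepsilon'(s)/g_\varepsilon(s)$. So $y$ and $e^{-t}g_\varepsilon(s)$ both have logarithmic derivative $-(1+a\kappa)$, and they are equal. The formulas for $\kappa$ and $q$ in \eqref{eq:coeff} then hold with $g_\varepsilon$, and $s$ solves \eqref{eq:ode} for $\nu_\varepsilon$. By Proposition~\ref{prop:collapse},
\[
\mu_{\varepsilon+t}=F_\varepsilon(1)\,\bar\mu_t^{\nu_\varepsilon},
\]
where the superscript indicates the degree distribution.

As $\varepsilon\to0$, $\nu_\varepsilon$ and its mean converge to $\nu$ and $m$. So each ball of $\T_{\nu_\varepsilon}$ converges in total variation to that of $\T_\nu$. When two such trees share their marked ball of radius $k+1$ and $t$ is $k$-decided, they have the same $\xi_t^\infty$. Thus $\bar\mu_t^{\nu_\varepsilon}(i)\to\bar\mu_t(i)$, and $\mu_t=\bar\mu_t$.
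\end{proof}

\begin{example}\label{ex:explosive}
Theorem~\ref{thm:main} applies when $\nu(i)\asymp i^{-2-\beta}$ with $0<\beta<1$. In this case chains of possible influence can be infinite. Choose $\varepsilon>0$ with $\omega:=1-\varepsilon-(1+\varepsilon)\beta>0$. Except with probability $e^{-\Omega(K^\omega)}$, a node with at least $K$ children has a child with at least $K^{1+\varepsilon}$ children and a clock in $[K^{-\varepsilon}/2,K^{-\varepsilon}]$. Iterating from a large $K$ shows that, with positive probability, an infinite path of decreasing clocks starts at the root.
\end{example}

\subsection{A formula for the spatial reuse}

Letting $t\to\infty$ in \eqref{eq:main}, and using $\Theta\le1$, gives the following.

\begin{corollary}
Under Assumption~\ref{ass}, $\Theta$ converges in probability and in mean to
\[
\theta(\nu)=\int_0^\infty e^{-t}\bigl[f(s(t))-f(s(t)-y(t))\bigr]\,dt.
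\]
\end{corollary}

If $\nu$ is Poisson with mean $m$, then $f(z)=g(z)=e^{m(z-1)}$, and \eqref{eq:ode} gives $\dot y=-y(1+my(2-e^{-my}))$. This is the equation found for that case in \cite{BJLM}. The corresponding spatial reuse is
\begin{equation}\label{eq:poisson}
\theta_m=\int_0^1\frac{1-e^{-mx}}{1+mx(2-e^{-mx})}\,dx.
\end{equation}

\section{Spatial reuse over different interference graphs}\label{sec:graphs}

\subsection{Graphs with given degrees}

\begin{corollary}\label{cor:cm}
Consider degree sequences whose empirical distributions converge pointwise to $\nu$, where $0<m<\infty$. For the configuration model, \eqref{eq:main} holds if and only if the average degree tends to $m$. In that case it also holds for the uniform simple graph with these degrees.
\end{corollary}

\begin{proof}
Suppose that the average degree tends to $m$. Bollob\'as and Riordan \cite[Theorem~11]{BR} show that the frequency of any given ball in the configuration multigraph then differs from its probability in $\T$ by more than $\varepsilon$ with probability $e^{-\Omega(N)}$. They also show that the multigraph is simple with probability $e^{-o(N)}$. Erasing loops and merging edges does not change a ball that is a tree. So both models satisfy Assumption~\ref{ass}.

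Otherwise, along a subsequence, the average degree tends to some $m'\in(m,\infty]$. Call a node light if its degree is at most $L_N$, where $L_N\to\infty$ so slowly that light nodes carry $(m+o(1))N$ half-edges. There are $o(N)$ other nodes. The expected number of light half-edges paired with light half-edges is $(m^2/m'+o(1))N$.

In any graph, a node with $\xi_t(v)\ge j$ leaves $\U_t$ at rate at least $j$. Hence $\P(\xi_t(v)\ge j)\le e^{-jt}$ and $\E\max(\xi_t(v),0)\le1/t$. For fixed $t>0$, the expected number of edges inside $\U_t$ that meet a non-light node is therefore $o(N)$, and
\[
\limsup\frac1N\,\E\sum_ii\mu_t^N(i)\le\frac{m^2}{m'}<m.
\]
But $\sum_ii\bar\mu_t(i)=my(t)^2\to m$ as $t\to0$. By Fatou's lemma, \eqref{eq:main} fails.
\end{proof}

Convergence of the average degree must therefore also be understood as part of the assumptions of \cite{BJLM}. Random degree sequences, such as independent samples from $\nu$, are handled by conditioning.

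\subsection{Fixed graphs}

\begin{prop}\label{prop:rate}
Suppose that $\nu$ has a finite third moment, and let $\Lambda\ge\max(1,m,g'(1),g''(1))$, with derivatives taken from the left. For $k\ge1$ put
\[
\varepsilon_k=2\Lambda^2\,\frac{(4\Lambda^3)^j}{j!},\qquad j=\lfloor(k-1)/3\rfloor.
\]
In $\T$, any fixed time fails to be $k$-decided with probability at most $\varepsilon_k$, and so does $T_o$. Consequently, every finite graph $\G$ satisfies
\[
|\E\Theta-\theta(\nu)|\le d_{\rm TV}\bigl(\G[v,k+1],\T[o,k+1]\bigr)+\varepsilon_k,
\]
where $v$ is a uniform node and $d_{\rm TV}$ is the total variation distance between the laws.
\end{prop}

\begin{proof}
Let $h_k=s_+^k-s_-^k$, which is nonincreasing in $k$. By Lemma~\ref{lem:eq}, $y_+^k-y_-^k\le\Lambda h_{k-1}$ for $k\ge1$, and hence $\rho_-^k-\rho_+^k\le2\Lambda^2h_{k-2}$ for $k\ge2$. Since $\rho_\pm^k\le1$, \eqref{eq:s} gives, for $k\geq2$,
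\[
\dot h_{k+1}\le e^{-t}\bigl(2\Lambda h_k+2\Lambda^3h_{k-2}\bigr)\le4\Lambda^3e^{-t}h_{k-2}.
\]
By induction, $h_{3j}(t)\le(4\Lambda^3)^j(1-e^{-t})^j/j!$. A union bound over the children of the root shows that $t$ is not $k$-decided with probability at most $m(h_k+\Lambda h_{k-1})\le\varepsilon_k$. The same holds for $T_o$, which is independent of the estimates at the children. For the last claim, couple the two marked balls optimally and apply Lemma~\ref{lem:root}.
\end{proof}

For instance, on a regular graph of girth at least $2k+4$, with $\nu$ its degree distribution, the error is at most $\varepsilon_k$.

\subsection{Networks on a Poisson point process}

Place nodes on a flat torus of volume $n$ according to a Poisson process of intensity $1$. Join nodes at $x$ and $x'$ independently with probability $\varphi(x-x')$, where $\varphi$ is measurable and even. The mean degree is $m=\int\varphi$. Define the triangle coefficient
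\[
\Delta=m^{-2}\sup_x\,(\varphi*\varphi*\varphi)(x).
\]

\begin{theorem}\label{thm:spatial}
For each $m_0$ there is a constant $C(m_0)$ with the following property. For every torus, in any dimension, and every $\varphi$ with $0<m\le m_0$,
\[
\sup_{t\ge0}\Bigl(\sum_i\Bigl|\frac{\E\mu_t(i)}n-\bar\mu_t(i)\Bigr|+\Bigl|\frac{\E c_t}n-\bar c_t\Bigr|\Bigr)\le C(m_0)\,\Delta,
\]
where $\bar\mu,\bar c$ correspond to the Poisson distribution of mean $m$. In particular, $|\E c_\infty/n-\theta_m|\le C(m_0)\Delta$.
\end{theorem}

\begin{proof}
By the Mecke formula, $\E\mu_t(i)/n=\P(\xi_t(o)=i)$ and $\E c_t/n=\P(\zeta(o)\le t)$, where $o$ is a node added at the origin. We build its component from a branching random walk, following the idea of \cite{MPS}.

Take the marked Poisson tree $\T$. Put $X_o=0$, and give each other node $v$ a position $X_v$ by displacing it from its parent with density $\varphi/m$, independently. Given the positions, let each pair $\{v,u\}$ of distinct nonadjacent nodes \emph{collide} independently with probability $\varphi(X_v-X_u)$.

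Keep the root, and process the kept nodes in breadth-first order. When $v$ is processed, join it to each previously kept, unprocessed node with which it collides. Then keep, and join to $v$, those of its children that collide with no previously processed node.

This reproduces the breadth-first exploration of the network. Indeed, in that exploration the edges from $v$ to discovered, unprocessed nodes have not yet been examined. The new neighbors of $v$ form a Poisson process of intensity $\varphi(x-X_v)\prod_u(1-\varphi(x-X_u))$, where $u$ ranges over the previously processed nodes. Our construction has the same transitions, since it examines each collision at most once. It does not examine the marks, so we may retain them and put fresh marks on the additional edges.

If no two nodes of $\T[o,r]$ collide, the two balls of radius $r$ agree. For nonadjacent $v,u$, the difference $X_v-X_u$ is a sum of at least two independent displacements. Given the tree and its marks, the pair therefore collides with probability at most $\Delta$.

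Fix $t$, and let $\ell$ be the least $k\ge1$ such that $t$ is $k$-decided in $\T$. It depends only on the tree and its marks. By Lemma~\ref{lem:root}, Proposition~\ref{prop:rate} with $\Lambda=\max(1,m_0^2)$, and the Cauchy--Schwarz inequality,
\[
\P(\xi_t(o)\ne\xi_t^\infty)\le\Delta\,\E\bigl|\T[o,\ell+1]\bigr|^2\le\Delta\sum_{k\ge1}\Bigl(\varepsilon_{k-1}\,\E\bigl|\T[o,k+1]\bigr|^4\Bigr)^{1/2},
\]
where $\varepsilon_0=1$. By Minkowski's inequality, the size of generation $r$ has $L^4$ norm at most $\|\mathrm{Poisson}(m_0)\|_4^r$. Since $\varepsilon_k$ decays faster than any exponential, the series is bounded in terms of $m_0$ alone. The same argument with $T_o$ in place of $t$ bounds $\P(\zeta(o)\ne\zeta^\infty)$.
\end{proof}

Now let $\varphi:\R^d\to[0,1]$ be a nonincreasing function of $|x|$ with integral $m\in(0,\infty)$. Apply it to the distance on the cubic torus of side $L$. The \emph{clustering coefficient} of $\varphi$ is
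\[
\gamma=m^{-2}\iint\varphi(x)\varphi(x')\varphi(x-x')\,dx\,dx'.
\]

\begin{corollary}\label{cor:fading}
In this setting,
\[
\limsup_{L\to\infty}\bigl|L^{-d}\,\E c_\infty-\theta_m\bigr|\le C(m)\,\gamma.
\]
Suppose in particular that $\varphi(x)=\P(X|x|^{-\alpha}>p_0)$, where $\alpha,p_0>0$ and the fading $X$ has a normal logarithm of variance $\sigma^2$. Then $\gamma\le\exp(-d^2\sigma^2/(3\alpha^2))$.
\end{corollary}

\begin{proof}
On $\R^d$, the function $\psi=\varphi*\varphi*\varphi$ is continuous, integrable and radially nonincreasing, and $\psi(0)=m^2\gamma$. The triple convolution on the torus is at most $\psi(0)+3^d\sup_{|x|\ge L/2}\psi(x)$, and the mean degree on the torus increases to $m$. So $\limsup\Delta\le\gamma$. Theorem~\ref{thm:spatial} and the continuity of \eqref{eq:poisson} give the first claim.

For the second, $\varphi(x)$ is the probability that $x$ lies in a centered ball of random volume $V$, proportional to $X^{d/\alpha}$, and $\E V=m$. Use three independent such balls for the three factors in $\gamma$. Dropping any one of the three constraints gives
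\[
m^2\gamma\le\E\min(V_1V_2,V_1V_3,V_2V_3)\le\bigl(\E V^{2/3}\bigr)^3.
\]
Since $\log V$ is normal with variance $(d\sigma/\alpha)^2$, the right-hand side equals $m^2\exp(-d^2\sigma^2/(3\alpha^2))$.
\end{proof}

At fixed mean degree, the estimate of \cite{BJLM} thus becomes exact as the variance of the fading grows. Two restrictions should be noted. The constant $C(m)$ given by the proof is large. Also, the simulations of \cite{BJLM} let the mean degree grow with $\sigma$, and our bound is not uniform in that regime.

\section{Limits to further extensions}\label{sec:ext}

One might expect every locally convergent sequence of graphs to have a limiting spatial reuse, at least under moment assumptions. This is false. A sender with many available neighbors rarely picks a given one, but it must pick that one once the others are blocked. We use this delay to pass a signal from one node to a positive fraction of the network.

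\begin{theorem}\label{thm:nonlocal}
There is a locally convergent sequence of finite trees, along which every moment of the empirical degree distribution is bounded, such that $\E\Theta$ does not converge.
\end{theorem}

\begin{proof}
\emph{Construction.} Let $M_j=2^{j^2}$, so that $M_{j-1}/M_j=2^{1-2j}$. A gadget of level $j$ is a tree whose root is called a \emph{relay}. The relay has $M_j^2$ children, the \emph{callers}. Each caller has $M_{j-1}$ children, the \emph{decoys}. Each decoy has $M_j$ children, the \emph{triggers}. Each trigger carries $M_{j+1}$ leaf children and one pendant path of two edges.

Fix a large $j_0$. For $h\ge j_0$, build $\G_h$ by starting with one gadget of level $h$. Then join each relay of level $j>j_0$ to the relays of $M_{j-2}$ new gadgets of level $j-1$, its \emph{subrelays}. Let $n_j$ be the number of relays of level $j$. For $j\le h$, the ratio
\[
\frac{n_j}{n_{j_0}}=\prod_{i=j_0+1}^jM_{i-2}^{-1}=2^{-j^3/3+O(j^2)}
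\]
does not depend on $h$. Gadget sizes and degrees at level $j$ are $2^{O(j^2)}$. Hence all degree moments are bounded, and the numbers of nodes and of triggers, divided by $n_{j_0}$, have finite positive limits as $h\to\infty$.

For the same reason, the level and role of a uniform node converge in distribution. The ball of radius $r$ around a node of given level $j$ and given role is the same for all $h>j+r$. So $\G_h$ converges locally.

\emph{A bound on sending upwards.} Suppose that a node $x$ has $K$ children, each heading a subtree of at most $S$ nodes, and that $St\le1/2$. Then
\begin{equation}\label{eq:up}
\P(x\text{ sends to its parent by time }t)\le2t/K.
\end{equation}
Indeed, call a child silent if no clock in its subtree rings by time $t$. Children are silent independently, each with probability at least $1/2$. Up to time $t$, a silent child is unexplored as long as $x$ is. So $x$ must ring by time $t$ and prefer its parent to all silent children. This has probability at most $t\,\E[1/(1+\mathrm{Bin}(K,1/2))]\le2t/K$.

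\emph{A likely event for each relay.} Put $t_j^\pm=2^{\pm j}/M_j^2$, and consider a relay $v$ of level $j$. The constants implicit in $O(2^{-j})$ below are absolute.

Call a trigger \emph{quick} if the first ring in its subtree occurs before $t_j^-$, at one of its leaf children. For large $j$ this has probability at least $M_{j+1}t_j^-/2$. If the parent decoy is still unexplored at that ring, the leaf sends to the trigger and the decoy is blocked. A decoy with a quick trigger therefore leaves $\U_t$ before $t_j^-$.

Let $Z_v$ be the sum of three counts in the gadget of $v$: decoys with no quick trigger, callers that ring before $t_j^-$, and decoys that send to their caller by time $t_j^+$. Using \eqref{eq:up} with $K=M_j$ and $S=2M_{j+1}$ for the last count,
\[
\E Z_v\le M_j^2M_{j-1}e^{-2^j}+2^{-j}+2M_jM_{j-1}t_j^+=O(2^{-j}).
\]
Let $u$ be the caller of $v$ with the smallest clock, and let $E_v$ be the event that:
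\begin{enumerate}
\item $Z_v=0$ and $T_u\le t_j^+$;
\item no clock rings by time $t_j^+$ at $v$, its subrelays, their subrelays, or the decoys and triggers below $u$;
\item no caller of a subrelay of $v$ sends to that subrelay by time $t_j^+$.
\end{enumerate}
The first condition fails with probability at most $\E Z_v+e^{-2^j}$. The second fails with probability at most $5M_{j-1}M_jt_j^+$. By \eqref{eq:up} with $K=M_{j-2}$ and $S=2M_{j-1}M_j$, the third fails with probability at most $2M_{j-1}^2t_j^+$. Hence $\P(E_v^c)=O(2^{-j})$.

\emph{The signal alternates.} Suppose that $E_v$ holds and that the parent of $v$, if any, is never matched. Before time $T_u$, no subrelay of $v$ is matched, by conditions 2 and 3. No caller of $v$ is matched either, by conditions 1 and 2. The decoys of $u$ are not matched, since neither they nor their neighbors have rung. By \eqref{eq:tau}, both $v$ and $u$ are unexplored just before $T_u$. All decoys of $u$ have left $\U_t$ by then, so $u$ sends to $v$.

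On the other hand, if the parent of $v$ is matched with one of its own callers, then $v$ is never matched.

Take $j_0$ so large that, for each relay of level $j_0$, the events $E_v$ hold for it and all its ancestors with probability at least $9/10$. When they do, that relay is matched if and only if $h-j_0$ is even.

\emph{Counting transmissions.} Let $z$ be a trigger with pendant path $z,w,w'$. At most one matched pair meets $\{z,w\}$, because the matching is induced. At least one does, since otherwise $w$ and $w'$ would stay unexplored until one of them rang, and that node would then be matched. Distinct triggers give distinct pairs in this way.

Every other matched pair contains a relay, or consists of a caller and a decoy. The gadget of $v$ has at most $Z_v$ pairs of the latter kind. Thus
\[
c_\infty=\#\{\text{triggers}\}+\#\{\text{matched relays of level }j_0\}+Q,\qquad0\le Q\le\sum_{j>j_0}n_j+\sum_vZ_v.
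\]
For $j_0$ large, $\E Q\le n_{j_0}/10$ for every $h$. So $(\E c_\infty-\#\{\text{triggers}\})/n_{j_0}$ is at least $9/10$ when $h-j_0$ is even, and at most $2/10$ when it is odd. The numbers of nodes and triggers divided by $n_{j_0}$ have finite positive limits, so $\E\Theta$ does not converge.
\end{proof}

\section{Conclusions and future work}

The differential system of \cite{BJLM} describes every sequence of networks whose local limit is a unimodular Galton--Watson tree of finite, positive mean degree. On Poisson networks of bounded mean degree, its bias is at most of the order of the triangle coefficient. It remains open which other local limits determine the spatial reuse, and whether the constant in Theorem~\ref{thm:spatial} can be taken independent of the mean degree.

\begin{thebibliography}{99}

\bibitem{BJLM} P. Bermolen, M. Jonckheere, F. Larroca, P. Moyal, Estimating the spatial reuse with configuration models, arXiv:1411.0143 (2014). Journal version: Estimating the transmission probability in wireless networks with configuration models, ACM Trans. Model. Perform. Eval. Comput. Syst. 1 (2) (2016), article 9.

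\bibitem{BJM} P. Bermolen, M. Jonckheere, P. Moyal, The jamming constant of uniform random graphs, Stochastic Process. Appl. 127 (2017) 2138--2178.

\bibitem{BJL} G. Brightwell, S. Janson, M. Luczak, The greedy independent set in a random graph with given degrees, Random Structures Algorithms 51 (2017) 565--586.

\bibitem{PS} M. D. Penrose, A. Sudbury, Exact and approximate results for deposition and annihilation processes on graphs, Ann. Appl. Probab. 15 (2005) 853--889.

\bibitem{DFK} H. G. Dehling, S. R. Fleurke, C. K\"ulske, Parking on a random tree, J. Stat. Phys. 133 (2008) 151--157.

\bibitem{GG} D. Gamarnik, D. A. Goldberg, Randomized greedy algorithms for independent sets and matchings in regular graphs: exact results and finite girth corrections, Combin. Probab. Comput. 19 (2010) 61--85.

\bibitem{KMMS} M. Krivelevich, T. M\'esz\'aros, P. Michaeli, C. Shikhelman, Greedy maximal independent sets via local limits, Random Structures Algorithms 64 (2024) 986--1015.

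\bibitem{GR} A. Ganguly, K. Ramanan, Hydrodynamic limits of non-Markovian interacting particle systems on sparse graphs, arXiv:2205.01587.

\bibitem{CDR} J. Cocomello, M. Davydov, K. Ramanan, Tractable description of hydrodynamic limits of a class of interacting jump processes on sparse graphs, arXiv:2502.05156.

\bibitem{DLM} S. Dhara, J. S. H. van Leeuwaarden, D. Mukherjee, Corrected mean-field model for random sequential adsorption on random geometric graphs, arXiv:1611.05019.

\bibitem{AB} D. Aldous, A. Bandyopadhyay, A survey of max-type recursive distributional equations, Ann. Appl. Probab. 15 (2005) 1047--1110.

\bibitem{W} J. W\"astlund, Replica symmetry of the minimum matching, Ann. of Math. 175 (2012) 1061--1091.

\bibitem{BR} B. Bollob\'as, O. Riordan, An old approach to the giant component problem, J. Combin. Theory Ser. B 113 (2015) 236--260.

\bibitem{MPS} R. Meester, M. D. Penrose, A. Sarkar, The random connection model in high dimensions, Statist. Probab. Lett. 35 (1997) 145--153.

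\end{thebibliography}

\end{document}
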